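# A Differentiable Pontryagin Flow for Almost Every Hölder Perturbation of a Nonlinear Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with endpoint equality constraints and an arbitrary compact control set. The data are $C^2$ in the state, $C^1$ in the control, and $\alpha$-Hölder in time, and the dynamics grow at most linearly. For each $\alpha\in(0,1)$ we construct a random perturbation of the running cost and the dynamics, arbitrarily small in the $\alpha$-Hölder norm, after which the Hamiltonian system of the Minimum Principle almost surely has a continuously differentiable flow. This is false for $\alpha=1$. After almost every further affine perturbation of the endpoint data, all extremals are normal and nondegenerate, and all local minimizers satisfy generalized controllability and coercivity conditions. With controls measured in $L^1$, we deduce quadratic growth, Lipschitz stability, an error estimate for penalty and multiplier approximations, and, when the second derivatives are Lipschitz, local quadratic convergence of an SQP-type method. No convexity, Legendre condition, constraint qualification, or switching structure is assumed.

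**Key Words.** Minimum Principle, Genericity, Second-order conditions, Stability, Sequential quadratic programming, Penalty/multiplier methods.

**AMS Classification.** 49K15, 49K40, 49M15, 60H50.

## 1. Introduction

Dontchev, Hager, Poore, and Yang [10] derive local optimality, Lipschitz stability, and the convergence of two algorithms from three assumptions: independence, controllability, and coercivity. All three concern a solution that is not known in advance. In finite dimensions their analogues are justified by a theorem of Spingarn and Rockafellar [21], which says that they hold at every local minimizer after almost every canonical perturbation. This paper proves a theorem of that kind for optimal control.

The obstacle is that the Hamiltonian system of the Minimum Principle is discontinuous. It may have several solutions, or none, through a given point, so there is no shooting map to which Sard's theorem applies. Smooth perturbations do not remove its singular behavior; see Kupka [17]. We show that perturbations that are only slightly less regular than Lipschitz in time give this system a $C^1$ flow. The control set may be any compact set, even a finite one, and the vector field in general remains discontinuous.

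In Section 2 we study the pointwise minimization of a randomly perturbed function along all Lipschitz curves at once. The idea that a rough path can regularize a differential equation is taken from Davie [8], Catellier and Gubinelli [5], and Galeati and Gubinelli [13]. Bounds on Brownian local times that are uniform over curves were studied by Bass and Burdzy [3]. The criteria in [5] and [8] cover general bounded drifts when the exponent of the noise is at most $1/2$. We reach every exponent below one by exploiting the concavity of a minimum.

In Section 3 we construct the flow, and in Section 4 we show that all extremals are normal and nondegenerate for almost every affine change of the endpoint data. Earlier genericity results include those of Ioffe and Zaslavski [16] on well-posedness, and of Domínguez Corella and Wachsmuth [9] on bang-bang minimizers of affine problems. These give no Lipschitz estimates. Bressan, Mazzola, and Nguyen [4] treat uniqueness and conjugate points in a setting where the Hamiltonian is already smooth.

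Section 5 introduces a second variation and shows that the corresponding controllability and coercivity conditions characterize the nondegenerate local minimizers. Second-order conditions for extremals with finitely many switches are developed in [1], [2], and [18]. Our compactness argument follows a standard pattern; compare [6]. In Section 6 we prove Lipschitz stability. For affine problems, estimates in the same norms have been obtained under assumptions on the switching function or on the growth of the cost; see [12], [19], and [20]. Sections 7 and 8 apply the stability estimate to algorithms, following the plan of [10] and [14]. The Appendix shows that the flow theorem fails for an open set of perturbations that are Lipschitz in time.

The results concern the perturbed problem, and make no assertion about the unperturbed one. Unlike [10], they measure controls in $L^1$ and keep the control set fixed. State constraints are not treated.

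## 2. Pointwise Minimization Under a Random Perturbation

Let $U\subset R^m$ be nonempty and compact, and let $U_0$ be a closed ball containing $U$. Let $V$ be either $C^1(U_0)$ or its subspace of polynomials whose degree is at most a fixed positive integer. In both cases the polynomials in $V$ are dense. Throughout, $C$ is a generic constant, $I$ is a subinterval of $[0,1]$, and $u^1,\dots,u^m$ are the coordinate functions.

For Lipschitz functions $G$ and $\psi$ on $U$, let $[G]$ be the Lipschitz constant of $G$, and put

$$h(G)=\min_U G,\qquad A_r(G)=\{u\in U: G(u)\le G(v)+r|u-v|\ \text{ for all } v\in U\},$$

$$\omega_r(G)=\operatorname{diam}A_r(G),\qquad \Delta_r(G;\psi)=\frac{2h(G)-h(G+r\psi)-h(G-r\psi)}{r^2},\qquad D_r=\Delta_{r/2}-\Delta_r .$$

The set $A_r(G)$ consists of the points of Ekeland's principle [11], and $A_0(G)$ is the set of minimizers. The function $\omega_r$ is upper semicontinuous in $G$, and

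$$A_r(G')\subset A_{r+[G-G']}(G). \tag{1}$$

Let $\Lambda(s)=\max\{1-|s|,0\}$.

**Lemma 1.** *Suppose that $[\psi]\le1$, $r>0$, and $u_0$ minimizes $G$.*

(a) *$r|u-u_0|\le G(u)-h(G)+r\omega_r(G)$ for every $u\in U$.*

(b) *$0\le\Delta_r(G;\psi)\le\omega_r(G)/r$, and $\omega_{r/(2m)}(G)\le4mr\sum_{i=1}^m\Delta_r(G;u^i)$.*

(c) *If $[G-G']\le r$, then $|\Delta_r(G;\psi)-\Delta_r(G';\psi)|\le2[G-G']\,\omega_{2r}(G)/r^2$.*

(d) *If the random variable $\zeta$ has density $\Lambda$ and $|\sigma|\ge r$, then*

$$\mathbb E|D_r(G+\sigma\zeta\psi;\psi)|\le \frac{C\omega_{2|\sigma|}(G)}{|\sigma|},\qquad |\mathbb E D_r(G+\sigma\zeta\psi;\psi)|\le \frac{Cr\,\omega_{2|\sigma|}(G)}{\sigma^2}.$$

*Proof.* (a) A minimizer $u'$ of $G+r|\cdot-u|$ lies in $A_r(G)$ and satisfies $r|u-u'|\le G(u)-h(G)$. Also $|u'-u_0|\le\omega_r(G)$.

(b) The concavity of $h$ gives $\Delta_r\ge0$. If $u_\pm$ minimizes $G\pm r\psi$, then $r^2\Delta_r\le r(\psi(u_-)-\psi(u_+))\le r\omega_r(G)$.

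Next take $u\in A_{r/(2m)}(G)$, and choose $i$ with $|u^i-u_0^i|\ge|u-u_0|/m$. Test one of the two perturbed minima at $u$ and the other at $u_0$. For the appropriate choice,

$$r^2\Delta_r(G;u^i)\ge r|u^i-u_0^i|-(G(u)-h(G))\ge \frac{r|u-u_0|}{2m}.$$

The second assertion follows.

(c) For $|a|\le r$, the number $h(G'+a\psi)-h(G+a\psi)$ lies between the least and greatest values of $G'-G$ on $A_{2r}(G)$. These values differ by at most $[G-G']\omega_{2r}(G)$.

(d) Let $-\nu$ be the second distributional derivative of the concave function $a\mapsto h(G+a\psi)$. The slopes of this function are values of $\psi$ at minimizers. Hence $\nu\ge0$ has mass at most $\omega_{2|\sigma|}(G)$ on $(-2|\sigma|,2|\sigma|)$.

Let $g$ be the density of $\sigma\zeta$, and put $\Lambda_r(a)=\Lambda(a/r)/r$. Then

$$\mathbb E\Delta_r(G+\sigma\zeta\psi;\psi)=\int g*\Lambda_r\,d\nu .$$

The integrand vanishes outside the above interval, is at most $1/|\sigma|$, and differs from $g$ by at most $r/\sigma^2$. The same is true with $r/2$ in place of $r$. □

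We now define the perturbation. Fix $0<\alpha<1$ and choose $\gamma$ with

$$\alpha<\gamma<\frac1{2-\alpha}. \tag{2}$$

This is possible because $(1-\alpha)^2>0$. Let $\psi_1,\psi_2,\dots$ enumerate the polynomials in $V$ that have rational coefficients and satisfy $[\psi_i]\le1$, with $\psi_i=u^i$ for $i\le m$. Choose any $c_i>0$ with $\sum c_i\|\psi_i\|_V<\infty$. With independent random variables $\zeta_{lijk}$ of density $\Lambda$, define $\xi=(\xi^0,\dots,\xi^n)$ by

$$\xi^l(t,u)=\sum_{i\ge1}c_i\psi_i(u)\sum_{j\ge0}2^{-j\gamma}\sum_{k=0}^{2^j}\zeta_{lijk}\Lambda(2^jt-k). \tag{3}$$

The innermost sum has $\alpha$-Hölder norm at most $C2^{j\alpha}$. Thus $\xi$ takes its values in a compact subset of $C^\alpha([0,1];V^{n+1})$, and this subset is as close to zero as we please when the $c_i$ are small. The same law serves for all problems with given $U$, $V$, $n$, and $\alpha$, as in the theory of prevalence [15].

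Let $Z$ be an open subset of a Euclidean space. An *admissible family* is a map

$$G(t,z)=G_0(t,z)+\ell(z)\cdot\xi(t)\in V,\qquad (t,z)\in[0,1]\times Z,$$

where $G_0$ and $\ell$ are nonrandom, $\ell:Z\to R^{n+1}\setminus\{0\}$ is locally Lipschitz, and on compact sets

$$\|G_0(t,z)-G_0(t',z')\|_V\le C(|t-t'|^\alpha+|z-z'|).$$

A *class* $\mathcal Z$ is the set of all curves $z:[0,1]\to K$ with Lipschitz constant at most $L$, for some $L$ and some compact $K\subset Z$. It carries the uniform metric. We write $G_z(t)=G(t,z(t))$.

**Lemma 2.** *Let $G$ be an admissible family. Almost surely, for every class $\mathcal Z$ and every polynomial $\psi\in V$ with rational coefficients, the integrals*

$$\int_I\Delta_r(G_z(t);\psi)\,dt$$

*converge as $r\to0$ through powers of $2$, uniformly in $z\in\mathcal Z$ and $I$.*

*Proof.* We show that halving $r$ changes the integral by a small multiple of comparable integrals at coarser scales. By countability and scaling, it suffices to treat one class and one $\psi=\psi_i$.

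*Step 1 (Scales).* By (2), there is $\kappa>0$ such that

$$\alpha(1+\kappa)\le1-\kappa,\qquad (1-\kappa)/\gamma-(1-\alpha)(1+\kappa)-1\ge3\kappa .$$

Given a small $r$, divide $[0,1]$ into blocks of equal length $T\in[r^{1+\kappa}/2,r^{1+\kappa}]$. Choose $j$ so that $\rho=2^{-j\gamma}$ lies in $[r^{1-\kappa}/2,r^{1-\kappa}]$. Put $\tau=2^{-j}$ and $R=r^{\alpha(1+\kappa)}$. Then

$$r/\rho\le2r^\kappa,\qquad \rho\le R,\qquad T^\alpha\le R,\qquad \frac{\tau R}{rT}\le2r^{3\kappa}. \tag{4}$$

*Step 2 (A frozen parameter).* Fix a block $B$ and a point $z\in K$, and write $G_t=G(t,z)$. We claim that, with probability at least $1-4\exp(-r^{-\kappa})$,

$$\Big|\int_BD_r(G_t;\psi)\,dt\Big|\le Cr^\kappa\int_B\Big(\frac{\omega_{C\rho}(G_t)}\rho+\frac{\omega_{CR}(G_t)}R\Big)dt. \tag{5}$$

Let $\ell_l(z)$ be a component of $\ell(z)$ of largest modulus. Put

$$B_k=B\cap[(k-\tfrac12)\tau,(k+\tfrac12)\tau].$$

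We treat the even $k$; the odd $k$ are handled in the same way. Condition on all coefficients in (3) except the $\zeta_{lijk}$ with $k$ even and with the present $l,i,j$. For $t\in B_k$ we have

$$G_t=\bar G_t+\sigma_t\zeta_{lijk}\psi,\qquad \rho/C\le|\sigma_t|\le C\rho,$$

where $\sigma_t$ is nonrandom and $\bar G_t$ is fixed by the conditioning. Hence the variables $X_k=\int_{B_k}D_r(G_t;\psi)\,dt$ are conditionally independent.

Let $t$ range over the even $B_k$, and put $\Omega=\rho^{-1}\int\omega_{C\rho}(\bar G_t)\,dt$. Lemma 1(b),(d) gives, conditionally,

$$\sum\mathbb E|X_k|\le C\Omega,\qquad \sum|\mathbb EX_k|\le Cr^\kappa\Omega,\qquad |X_k|\le b:=\frac{C\tau}r\sup_t\omega_{C\rho}(\bar G_t).$$

We may assume that $b>0$. Put $s=r^\kappa/b$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\exp(\pm s(X_k-\mathbb EX_k))\le\exp(sr^\kappa\,\mathbb E|X_k|).$$

By Markov's inequality, outside an event of probability at most $2\exp(-r^{-\kappa})$,

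$$\Big|\sum X_k\Big|\le Cr^\kappa\Omega+r^{-2\kappa}b .$$

By (1), the first term is bounded by the first term on the right of (5). For every $t'\in B$ we have $[\bar G_t-G_{t'}]\le C(\rho+T^\alpha)\le CR$. Therefore

$$b\le\frac{C\tau}{rT}\int_B\omega_{CR}(G_{t'})\,dt'\le Cr^{3\kappa}\int_B\frac{\omega_{CR}(G_{t'})}R\,dt' .$$

This proves the claim.

*Step 3 (All curves).* Choose a $T$-net of $K$ whose cardinality is polynomial in $1/r$. By the Borel–Cantelli lemma, almost surely (5) holds for all sufficiently small powers $r$ of $2$, all blocks, and all net points.

Given $z\in\mathcal Z$ and a block $B$, there is a net point $z_B$ with $[G_z(t)-G(t,z_B)]\le CT\le r/2$ on $B$. By Lemma 1(c), replacing $G_z(t)$ by $G(t,z_B)$ changes $D_r$ by at most $Cr^\kappa\omega_{2r}(G_z(t))/r$. By (1), the right side of (5) at $z_B$ is bounded by the same expression for $G_z(t)$, with a larger $C$.

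Define the finite, nonincreasing function

$$M(s)=1+\sup\Big\{\frac1{s'}\int_0^1\omega_{s'}(G_z(t))\,dt:\ s'\ge s,\ z\in\mathcal Z\Big\}.$$

Sum over the blocks contained in $I$. The rest of $I$ has length at most $2T$ and contributes at most $CT/r$. We obtain

$$\Big|\int_ID_r(G_z(t);\psi)\,dt\Big|\le Cr^\kappa M(r). \tag{6}$$

*Step 4 (A bound for $M$).* Let $r_0$ be a power of $2$ so small that (6) holds for $r\le r_0$ and $\psi=u^1,\dots,u^m$. Suppose that $s\le s'\le r_0/(2m)$, and let $r$ be the least power of $2$ with $r\ge2ms'$. Use Lemma 1(b), and sum (6) over the scales between $r$ and $r_0$. This gives

$$\frac1{s'}\int_0^1\omega_{s'}(G_z)\,dt\le16m^2\sum_{i=1}^m\int_0^1\Delta_r(G_z;u^i)\,dt\le\frac C{r_0}+Cr_0^\kappa M(s),$$

with $C$ independent of $r_0$. For $s'>r_0/(2m)$ the left side is at most $C/r_0$. Hence $M(s)\le C/r_0+Cr_0^\kappa M(s)$.

Choosing $r_0$ with $Cr_0^\kappa\le1/2$ shows that $M$ is bounded. The right side of (6) is then summable over the powers of $2$, which proves the lemma. □

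Let $\mathcal R_0$ be the space of step functions on $[0,1]$ whose values are polynomials in $V$, and let $\mathcal R$ be its uniform closure. The space $\mathcal R$ contains $C([0,1];V)$.

**Theorem 1.** *Let $G$ be an admissible family. Almost surely, the following statements hold for every class $\mathcal Z$ and every $z\in\mathcal Z$.*

(a) *For each polynomial $\psi\in V$, the function $G_z(t)+\psi$ has a unique minimizer on $U$ for almost every $t$. For $\psi=0$ we denote it by $u_z(t)$.*

(b) *There is a positive nondecreasing function $\varpi$ on $(0,1]$, independent of $z\in\mathcal Z$, with $\varpi(0+)=0$ and the following two properties. For every measurable $u:[0,1]\to U$,*

$$\|u-u_z\|_{L^1(I)}^2\le4\varpi(|I|)\int_I\big(G_z(t)(u(t))-h(G_z(t))\big)\,dt. \tag{7}$$

*If $u(t)$ minimizes $G_z(t)+\psi(t)$, where each $\psi(t)$ is Lipschitz on $U$, then*

$$\|u-u_z\|_{L^1(I)}\le\varpi(|I|)\sup_I[\psi]. \tag{8}$$

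(c) *There is a symmetric positive semidefinite bilinear form $E_z$ on $\mathcal R$ satisfying*

$$|E_z(1_I\chi,\psi)|\le\varpi(|I|)\sup_I[\chi]\,\sup_I[\psi] \tag{9}$$

*with the following property. Suppose that $z_j\to z$ in $\mathcal Z$, $\delta_j\to0+$, $\psi_j\to\psi$ in $\mathcal R$, and $v_j(t)$ is a measurable minimizer of $G_{z_j}(t)-\delta_j\psi_j(t)$. Then*

$$\frac1{\delta_j}\int_0^1\big(\chi(t,v_j(t))-\chi(t,u_{z_j}(t))\big)\,dt\to E_z(\chi,\psi)\qquad\text{for every }\chi\in\mathcal R. \tag{10}$$

*Proof.* Apply Lemma 2 to the countably many admissible families $G(t,z)+\sum_{i\le N}a_i\psi_i$, with parameter $(z,a)\in Z\times R^N$.

For fixed $r$, the integrals in Lemma 2 are at most $C|I|/r$. Since they converge uniformly, they tend to zero with $|I|$, uniformly in $r$ and in the curve. By Lemma 1(b), there is a function $\varpi$ as in (b) such that

$$\int_I\omega_r(G_z(t))\,dt\le\varpi(|I|)\,r\qquad\text{for all }r>0. \tag{11}$$

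A similar bound holds for each enlarged family. Letting $r\to0$ proves (a). Inequality (8) follows from (1) and (11). To obtain (7), integrate Lemma 1(a) and take $r=\|u-u_z\|_{L^1(I)}/(2\varpi(|I|))$.

For (c), consider the function

$$F_I(z,a)=\int_Ih\Big(G_z(t)+\sum_{i\le N}a_i\psi_i\Big)dt,\qquad z\in\mathcal Z,\quad a\in R^N.$$

It is continuous, and concave in $a$. By Lemma 2, its dyadic second difference quotients in each integer direction converge uniformly for $z\in\mathcal Z$ and bounded $a$. By polarization, all its second distributional derivatives in $a$ are continuous functions of $(z,a)$. Thus $F_I$ is $C^2$ in $a$, with a jointly continuous Hessian. By (a), $\partial F_I/\partial a_i$ is the integral over $I$ of $\psi_i$ evaluated at the minimizer.

This proves (10) when $\chi,\psi\in\mathcal R_0$ and $\psi_j=\psi$. The limit is the sum of $-\nabla_a^2F_I(z,0)[\chi,\psi]$ over the intervals on which both step functions are constant. It is symmetric, bilinear, and positive semidefinite. It satisfies (9) by (8), so it extends to $\mathcal R$.

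In the general case, fix $\eta>0$ and choose $\psi'\in\mathcal R_0$ with $\sup[\psi-\psi']<\eta$. Let $v_j'$ minimize $G_{z_j}-\delta_j\psi'$. By (1) and Lemma 1(b), for large $j$,

$$\|v_j-v_j'\|_{L^1}\le\int_0^1\omega_{\eta\delta_j}(G_{z_j}-\delta_j\psi')\,dt\le16m^2\eta\delta_j\sum_{i=1}^m\int_0^1\Delta_{r_j}(G_{z_j}-\delta_j\psi';u^i)\,dt,$$

where $r_j$ is the least power of $2$ with $r_j\ge2m\eta\delta_j$. The last integrals tend to $E_z(u^i,u^i)\le\varpi(1)$, by Lemma 2 and the continuity of the Hessians. Hence

$$\limsup\|v_j-v_j'\|_{L^1}/\delta_j\le C\eta,$$

with $C$ independent of $\psi'$. By (8), replacing $\chi$ by an element of $\mathcal R_0$ within distance $\eta$ also changes the left side of (10) by at most $C\eta$. Now let $\eta\to0$. □

## 3. The Optimal Control Problem

Write $\bar x=(x(0),x(1))$. We consider the problem

$$\begin{aligned}&\text{minimize}\quad J(x,u)=\Psi_q(\bar x)+\int_0^1\varphi(t,x(t),u(t),p)\,dt\\&\text{subject to}\quad\dot x(t)=f(t,x(t),u(t),p),\quad u(t)\in U\ \text{ a.e.},\quad\Phi_q(\bar x)=0.\end{aligned} \tag{12}$$

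Here $x(t)\in R^n$, $p\in R^d$ is a parameter, and

$$(\varphi,f)=(\varphi^\circ,f^\circ)+\xi(t,u),\qquad\Psi_q(\bar x)=\Psi(\bar x)+b\cdot\bar x,\qquad\Phi_q(\bar x)=\Phi(\bar x)+Q\bar x-e,$$

with $q=(b,Q,e)$. The following assumption on the nonrandom data is in force through Section 8.

**Smoothness.** The functions $\Psi:R^{2n}\to R$ and $\Phi:R^{2n}\to R^k$ are $C^2$. As a map from $(t,x,p)$ to $V^{n+1}$, the pair $(\varphi^\circ,f^\circ)$ and its first two derivatives in $(x,p)$ are continuous. The map and its first derivative are $\alpha$-Hölder in $t$, locally uniformly in $(x,p)$. Finally, $|f^\circ|\le C(1+|x|)$ for bounded $p$.

For example, $C^3$ data with this growth qualify. If the data are affine in $u$, we may take $V$ to be the affine functions, and the perturbed problem is again affine.

Put $z=(x,\lambda,\lambda_0,p)$, let $Z=\{z:(\lambda_0,\lambda)\ne0\}$, and define

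$$H(t,z,u)=\lambda_0\varphi+\lambda\cdot f.$$

The symbol $\nabla H$ denotes the gradient in $z$, and $S$ is the constant matrix with $S\nabla H=(H_\lambda,-H_x,0,0)$. The family $H$ is admissible, with $\ell=(\lambda_0,\lambda)$. So is the family

$$H(t,z')+\nabla H(t,z')\cdot(z-z'),\qquad(z',z)\in Z\times Z, \tag{13}$$

which is needed in Section 7. **Through Section 8, $\xi$ is fixed in the event of probability one on which Theorem 1 holds for these two families.**

We study the Hamiltonian system with a forcing term $w$:

$$z(t)=z^0+w(t)+\int_0^tS\nabla H(s,z(s),u(s))\,ds,\qquad u(t)\in\arg\min_UH(t,z(t),\cdot)\ \text{ a.e.} \tag{14}$$

Fix any $L\ge1$. Let $\mathcal W$ be the set of curves $w$ with Lipschitz constant at most $L$ and zero $\lambda_0$-component. Smallness of $w$ always refers to the uniform norm.

**Lemma 3.** *For $z^0$ in a compact subset of $Z$ and for small $w\in\mathcal W$, system (14) has a unique solution, and all these solutions lie in one class $\mathcal Z$.*

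*Moreover, suppose that $(\tilde z,\tilde u)$ satisfies (14) with data $\tilde z^0$, a continuous $\tilde w$, and $H+\psi(t)$ in place of $H$ in the minimization. If $\tilde z$ stays in a given bounded set, then*

$$\|\tilde z-z\|_{L^\infty}+\|\tilde u-u\|_{L^1}\le C\big(|\tilde z^0-z^0|+\|\tilde w-w\|_{L^\infty}+\sup[\psi]\big). \tag{15}$$

*The same estimate holds on each interval $[0,t]$.*

*Proof.* The function $f$ has linear growth. Apart from $w$, the pair $(\lambda_0,\lambda)$ satisfies a homogeneous linear equation with bounded coefficients. Hence, for any control, the solution of the integral equation remains in a fixed compact set $K\subset Z$.

Let $\mathcal Z$ be the class determined by a compact neighborhood of $K$ in $Z$ and by the constant $L+\max|\nabla H|$. Suppose that the solution is known on $[0,t_0]$. Consider its continuations in $\mathcal Z$ to $[t_0,t_0+\tau]$, extended as constants afterward. For small $\tau$, the right side of (14) with $u=u_z$ maps this complete metric space into itself. By (8), it has Lipschitz constant at most $C(\tau+\varpi(\tau))$. The contraction principle gives existence in finitely many steps.

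Let $\varepsilon$ be the sum in parentheses in (15). Divide $[0,1]$ into intervals $I_i$ of length $\tau$, and put $m_i=\sup_{I_i}|\tilde z-z|$. By (8),

$$\|\tilde u-u\|_{L^1(I_i)}\le\varpi(\tau)(Cm_i+\varepsilon).$$

It follows that

$$m_i\le\varepsilon+C(\tau+\varpi(\tau))\sum_{j\le i}(m_j+\varepsilon).$$

Choose $\tau$ with $C(\tau+\varpi(\tau))\le1/2$. Induction on $i$ gives (15), and with it uniqueness. □

When $\nabla H$, $H_x$, or $f$ appears as an argument of $E_z$, it is regarded componentwise as a $V$-valued function of $t$ along $z$. In ordinary integrals such functions are also evaluated at $u_z(t)$.

**Theorem 2.** *For $w=0$, the solution map $z^0\mapsto z$ of (14) is continuously differentiable from $Z$ to the space of continuous curves. Its derivative $\mathcal Y$ takes $Y^0$ to the unique continuous solution of the Jacobi equation*

$$Y(t)=Y^0+\int_0^tS\nabla^2H\,Y\,ds-S\,E_z\big(1_{[0,t]}\nabla H,\ \nabla H\cdot Y\big). \tag{16}$$

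*More generally, let $z_j$ and $\tilde z_j$ solve (14) with initial data $z_j^0,\tilde z_j^0\to z^0$ and a common forcing term $w_j\to0$ in $\mathcal W$. Then*

$$\|\tilde z_j-z_j-\mathcal Y(\tilde z_j^0-z_j^0)\|_{L^\infty}=o(|\tilde z_j^0-z_j^0|). \tag{17}$$

*Proof.* By (9), the increment of the right side of (16) over $I$ is at most $C(|I|+\varpi(|I|))\sup_I|Y|$. So (16) has a unique solution by the contraction principle, and this solution is linear in $Y^0$.

Let $\delta_j=|\tilde z_j^0-z_j^0|>0$ and $Y_j=(\tilde z_j-z_j)/\delta_j$. By (15), the $Y_j$ are bounded. By (8),

$$\|\tilde u_j-u_j\|_{L^1(I)}\le C\varpi(|I|)\delta_j,$$

so they are equicontinuous. Pass to a subsequence with $Y_j\to Y$ uniformly. Then

$$H(t,\tilde z_j)=H(t,z_j)-\delta_j\psi_j,\qquad\psi_j\to-\nabla H\cdot Y\ \text{ in }\mathcal R .$$

Subtract the two integral equations, divide by $\delta_j$, and split the difference of gradients as

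$$\big(\nabla H(\tilde z_j,\tilde u_j)-\nabla H(z_j,\tilde u_j)\big)+\big(\nabla H(z_j,\tilde u_j)-\nabla H(z_j,u_j)\big).$$

The first part yields the integral in (16). In the second part, replacing $z_j$ by $z$ changes the integral by $o(\delta_j)$, and (10) then yields the last term in (16).

Thus every limit $Y$ solves (16), which proves (17). In particular, the solution map is strictly differentiable at every point of $Z$, and so it is $C^1$. □

The same proofs apply with data prescribed at $t=1$. Hence $z(0)\mapsto z(1)$ is a $C^1$ diffeomorphism of $Z$.

## 4. Normality and Nondegeneracy

An *extremal* is a feasible pair $(x,u)$ together with multipliers $\lambda$, $\lambda_0\in\{0,1\}$, and $\beta\in R^k$. It is required that $(\lambda_0,\beta)\ne0$, that (14) hold with $w=0$, and that

$$(-\lambda(0),\lambda(1))=\lambda_0\nabla\Psi_q(\bar x)+\nabla\Phi_q(\bar x)^T\beta .$$

It is *normal* if $\lambda_0=1$. Local minimality refers to the norm $\|x\|_{L^\infty}+\|u\|_{L^1}$.

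We use three classical facts; see [18] and [22]. Every local minimizer is part of an extremal. A solution of the relaxed problem, in which the control values are probability measures on $U$, satisfies the corresponding conditions, with the measures supported on the minimizers of $H$. The relaxed problem has a solution if it is feasible and $x(0)$ is bounded on its feasible set.

Define

$$\Gamma_q(z,\beta)=\big((-\lambda(0),\lambda(1))-\nabla\Psi_q(\bar x)-\nabla\Phi_q(\bar x)^T\beta,\ \ \Phi_q(\bar x)\big).$$

For $\theta=(x^0,\lambda^0,\beta)$, let $z$ solve (14) with $z^0=(x^0,\lambda^0,1,p)$ and $w=0$, and put $\Theta(\theta)=\Gamma_q(z,\beta)$. By Theorem 2, $\Theta$ is a $C^1$ map of $R^{2n+k}$ into itself. Its zeros are the normal extremals. A zero is *nondegenerate* if $\nabla\Theta$ is invertible there.

**Theorem 3.** *For each $p$ and almost every $q$, the following statements hold.*

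(a) *Every extremal of (12) is normal and nondegenerate.*

(b) *Only finitely many extremals have $x(0)$ in a given bounded set.*

(c) *Every solution of the relaxed problem is an ordinary solution of (12). In particular, (12) has a solution if the relaxed problem is feasible and $x(0)$ is bounded on its feasible set.*

*If $\Phi(\bar x)=(x(0),\Phi_1(x(1)))$ and $\nabla\Phi_1$ is everywhere surjective, the same is true for $Q=0$ and almost every $(b,e)$.*

*Proof.* Let $\mathcal N$ be the set of $(Q,e)$ for which the equations

$$\Phi_q(\bar x)=0,\qquad\nabla\Phi_q(\bar x)^T\beta=(-\lambda(0),\lambda(1))$$

have a solution with $\beta\ne0$ of one of two kinds. In the first kind, $\lambda=0$ and $\bar x$ is arbitrary. In the second, $\bar x$ and $\lambda$ come from a solution of (14) in $Z$ with $w=0$ and $\lambda_0=0$.

In either case $(\bar x,\lambda(0),\lambda(1))$ is a $C^1$ function of $2n$ variables, namely $\bar x$ or $(x(0),\lambda(0))$. After a positive rescaling, some $\beta_l$ equals $\pm1$. The equations then express $e$ and row $l$ of $Q$ as $C^1$ functions of these $2n$ variables, the other components of $\beta$, and the other rows of $Q$. There are $2nk+k-1$ such variables, while $(Q,e)$ has $2nk+k$ components. Hence $\mathcal N$ has measure zero. Outside $\mathcal N$, all extremals are normal.

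For fixed $Q$, the map $\Theta$ has the form $\Theta_0-(b,e)$. Sard's theorem holds for $C^1$ maps between spaces of equal dimension. Together with Fubini's theorem, it gives (a).

Suppose that there are infinitely many extremals with $x(0)$ bounded. If their multipliers $\beta$ are bounded, then the points $\theta$ accumulate at a zero of $\Theta$, contrary to (a). Otherwise, divide the multipliers by $|\beta|$ and pass to a subsequence along which $|\beta|\to\infty$ and the normalized endpoint data converge. If the limit of $\lambda(0)$ is nonzero, the continuity of the flow gives a solution of the second kind. If it is zero, then $\lambda(1)$ also tends to zero, and we obtain a solution of the first kind. Both are excluded outside $\mathcal N$. This proves (b).

For a solution of the relaxed problem, $(\lambda_0,\lambda)$ never vanishes, since otherwise there would be a solution of the first kind. So $z$ is a Lipschitz curve in $Z$. By Theorem 1(a), the relaxed control is almost everywhere a point mass. This proves (c).

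In the special case, $\nabla\Phi$ is surjective, so there is no solution of the first kind. A solution of the second kind is determined, through the backward flow, by $x(1)$ and the normalized multiplier of $\Phi_1$. The exceptional $e$ therefore lie in a $C^1$ image of a manifold of dimension $k-1$. The rest of the proof is unchanged. □

## 5. Optimality

Fix a normal extremal $(z_*,u_*,\beta_*)$ for the parameters $(p_*,q_*)$. All coefficients in this section are evaluated along it. Put $E=E_{z_*}$, and let $\mathcal H$ be the Hilbert space obtained from $\mathcal R$ by factoring out the null space of $E$ and completing. This space replaces the space of $L^2$ control variations in [10].

For $(y_0,v)\in R^n\times\mathcal H$, let $y$ solve the linearized equation

$$y(t)=y_0+\int_0^tf_xy\,ds+E(1_{[0,t]}f,v). \tag{18}$$

By (9) and the Schwarz inequality, $y$ is continuous, is of bounded variation, and depends continuously on $(y_0,v)$. Put $\bar y=(y(0),y(1))$ and $P=\nabla^2(\Psi+\beta_*\cdot\Phi)$, and define

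$$B(y_0,v)=E(v,v)+2E(H_x\cdot y,v)+\int_0^1y^TH_{xx}y\,dt+\bar y^TP\bar y .$$

**Controllability.** The map $(y_0,v)\mapsto\nabla\Phi_{q_*}\bar y$ is onto $R^k$.

**Coercivity.** $B$ is positive at every nonzero element of the kernel $N$ of this map.

**Lemma 4.** *The extremal is nondegenerate if and only if Controllability holds and no nonzero element of $N$ is $B$-orthogonal to $N$.*

*Proof.* Given $(y_0,v)$ and $\beta\in R^k$, put $(a_0,a_1)=P\bar y+\nabla\Phi_{q_*}^T\beta$. Let $\mu$ solve

$$\mu(t)=a_1+\int_t^1(H_{xx}y+f_x^T\mu)\,ds+E(1_{[t,1]}H_x,v).$$

Let $(y_0',v')$ be a second pair, with state $y'$. Approximation by step functions shows that the Stieltjes integral of $\mu$ against $t\mapsto E(1_{[0,t]}f,v')$ is $E(\mu\cdot f,v')$. The analogous formula holds for $y'$ and $H_x$. Integration by parts in $\mu\cdot y'$ therefore gives

$$B\big((y_0,v),(y_0',v')\big)+\beta\cdot\nabla\Phi_{q_*}\bar y'=E(v+H_x\cdot y+\mu\cdot f,\ v')+(\mu(0)+a_0)\cdot y_0'. \tag{19}$$

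This functional of $(y_0',v')$ vanishes exactly when

$$v=-H_x\cdot y-\mu\cdot f\quad\text{and}\quad\mu(0)=-a_0.$$

These relations say that $Y=(y,\mu,0,0)$ solves (16) and satisfies the linearized transversality condition.

Hence the kernel of $\nabla\Theta$ is isomorphic to the space of triples $(y_0,v,\beta)$ for which $(y_0,v)\in N$ and (19) vanishes identically. A linear functional that vanishes on $N$ is a combination of the $k$ constraint functionals. So this space is trivial exactly under the stated conditions. □

**Theorem 4.** *A normal extremal is a nondegenerate local minimizer if and only if Controllability and Coercivity hold. Consequently, for each $p$ and almost every $q$, both conditions hold at every local minimizer of (12).*

*If Coercivity holds, there are $c,\delta>0$ such that*

$$J(\tilde x,\tilde u)-J(x,u)\ge c\big(\|\tilde x-x\|_{L^\infty}+\|\tilde u-u\|_{L^1}\big)^2. \tag{20}$$

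*Here $(z,u,\beta)$ is any normal extremal with $(z,\beta,q)$ within uniform distance $\delta$ of $(z_*,\beta_*,q_*)$, and $(\tilde x,\tilde u)$ is any feasible pair for the same parameters with $\|\tilde x-x\|_{L^\infty}\le\delta$.*

*Proof. Step 1 (Expansion).* Let $(z,u,\beta)$ be a normal extremal and let $(\tilde x,\tilde u)$ be feasible. Put $\tilde z=(\tilde x,\lambda,1,p)$. The adjoint equation and the transversality condition give

$$J(\tilde x,\tilde u)-J(x,u)=\mathcal T+\int_0^1\big(H(\tilde z,\tilde u)-H(z,u)-H_x(z,u)\cdot(\tilde x-x)\big)\,dt, \tag{21}$$

where $\mathcal T$ is the remainder in the first-order Taylor expansion of $\Psi_q+\beta\cdot\Phi_q$ at $\bar x$.

Consider normal extremals $(z_j,u_j,\beta_j)$ that converge, with their parameters, to the reference one. Let $(\tilde x_j,\tilde u_j)$ be feasible pairs at distance $O(\delta_j)$ from them, where $\delta_j\to0+$. Define

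$$y_j=\frac{\tilde x_j-x_j}{\delta_j},\qquad\ell_j(\chi)=\frac1{\delta_j}\int_0^1\big(\chi(t,\tilde u_j)-\chi(t,u_j)\big)dt,$$

$$\eta_j=\frac1{\delta_j^2}\int_0^1\big(H(z_j,\tilde u_j)-H(z_j,u_j)\big)dt\ge0.$$

The $\ell_j$ are uniformly bounded functionals on $\mathcal R$. Taylor expansion in the state equation and in (21) gives

$$y_j(t)=y_j(0)+\int_0^tf_xy_j\,ds+\ell_j(1_{[0,t]}f)+o(1), \tag{22}$$

$$\frac{J(\tilde x_j,\tilde u_j)-J(x_j,u_j)}{\delta_j^2}=\eta_j+\ell_j(H_x\cdot y_j)+\frac12\int_0^1y_j^TH_{xx}y_j\,dt+\frac12\bar y_j^TP\bar y_j+o(1). \tag{23}$$

Write $H_j=H(t,z_j(t),\cdot)$. If $\psi_j\to\psi$ in $\mathcal R$, then

$$\eta_j-\ell_j(\psi_j)\ge\frac1{\delta_j^2}\int_0^1\big(h(H_j-\delta_j\psi_j)-h(H_j)+\delta_j\psi_j(t,u_j)\big)dt\ \longrightarrow\ -\tfrac12E(\psi,\psi). \tag{24}$$

The inequality follows from the definition of $h$. It is an equality when $\tilde u_j$ minimizes $H_j-\delta_j\psi_j$. For the limit, note that

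$$h(H_j-\delta_j\psi_j)-h(H_j)=-\delta_j\int_0^1\psi_j(t,v_s)\,ds,$$

where $v_s$ minimizes $H_j-s\delta_j\psi_j$. Now use (10), with dominated convergence justified by (8).

*Step 2 (Sufficiency).* Assume Coercivity, and suppose that (20) fails. Then there are convergent extremals as above, and feasible pairs, such that

$$\|\tilde x_j-x_j\|_{L^\infty}\to0,\qquad J(\tilde x_j,\tilde u_j)-J(x_j,u_j)\le\delta_j^2/j,$$

where $\delta_j=\|\tilde x_j-x_j\|_{L^\infty}+\|\tilde u_j-u_j\|_{L^1}>0$. By (21) and (7), $\delta_j\to0$. By (23), the $\eta_j$ are bounded.

By (7) and (22), a subsequence of $y_j$ converges uniformly to some $y$. We may also assume that $\eta_j\to\eta$. Let $\ell$ be a weak\* cluster point of the $\ell_j$. By (24),

$$\ell(\psi)\le\eta+\tfrac12E(\psi,\psi)\qquad\text{for all }\psi\in\mathcal R.$$

Hence $\ell=E(\cdot,v)$ for some $v\in\mathcal H$ with $E(v,v)\le2\eta$.

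In the limit, (22) becomes (18), feasibility gives $(y(0),v)\in N$, and (23) gives $B(y(0),v)\le0$. By Coercivity, $v=0$ and $y=0$. Then (23) gives $\eta=0$. But (7) implies that

$$1\le\|y_j\|_{L^\infty}+C\sqrt{\eta_j}\to0,$$

which is a contradiction. This proves (20). If Controllability also holds, Lemma 4 gives nondegeneracy.

*Step 3 (Necessity).* Suppose that the extremal is a nondegenerate local minimizer. By Lemma 4, Controllability holds. It suffices to prove that $B\ge0$ on $N$, since a zero of a semidefinite form lies in its kernel.

The space $R^n\times\mathcal R_0$ is dense in $R^n\times\mathcal H$. It therefore contains pairs $(y_0^i,\psi^i)$ that the constraint map takes to the standard basis of $R^k$, and its intersection with $N$ is dense in $N$. Let $(y_0,\psi)$ lie in this intersection.

For $\delta>0$ and $a\in R^k$ with $|a|\le1$, consider the trajectory with initial state

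$$x_*(0)+\delta\Big(y_0+\sum a_iy_0^i\Big)$$

whose control minimizes $H(t,z_*(t),\cdot)-\delta(\psi+\sum a_i\psi^i)$. By Theorem 1(a), this control is unique almost everywhere, so it depends continuously on $a$ in $L^1$. By (8), (10), and (22), whose derivation does not use the endpoint constraint,

$$\Phi_{q_*}(\bar x)/\delta\to a\qquad\text{uniformly in }a\text{ as }\delta\to0.$$

Brouwer's theorem gives $a_\delta\to0$ for which the trajectory is feasible.

Along these trajectories, (10) gives $\ell_j\to E(\cdot,\psi)$, and the equality case of (24) gives $\eta_j\to\frac12E(\psi,\psi)$. So (23) tends to $\frac12B(y_0,\psi)$. This limit is nonnegative by local minimality. □

## 6. Stability of Solutions

For $\pi=(z,u,\beta)$, put $\|\pi\|=\|z\|_{L^\infty}+\|u\|_{L^1}+|\beta|$. Consider the perturbed optimality system

$$\text{(14) holds with } z^0=(x^0,\lambda^0,1,p_*)\text{ for some }x^0,\lambda^0,\qquad\Gamma_q(z,\beta)=0. \tag{25}$$

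The $x$- and $\lambda$-components of $w$ represent bounded forcing terms in the state and adjoint equations. The $p$-component replaces $p_*$ by a Lipschitz function of time.

**Theorem 5.** *Let $\pi_*$ be a nondegenerate normal extremal for $(p_*,q_*)$.*

(a) *For small $w\in\mathcal W$ and $q$ near $q_*$, system (25) has a unique solution $\pi(w,q)$ near $\pi_*$, and*

$$\|\pi(w,q)-\pi(w',q')\|\le C\big(\|w-w'\|_{L^\infty}+|q-q'|\big). \tag{26}$$

(b) *If only $q$ and the constant parameter $p$ vary, then $(z,\beta)$ is a $C^1$ function of $(p,q)$ in the uniform norm. If $(x_*,u_*)$ is a local minimizer, the perturbed pairs are strict local minimizers and satisfy (20).*

(c) *Let $\pi$ be near $\pi_*$, with $\lambda_0=1$, $p=p_*$, and $z$ absolutely continuous. If $u(t)$ minimizes $H(t,z(t),\cdot)+\psi(t)$, then*

$$\|\pi-\pi_*\|\le C\big(\|\dot z-S\nabla H(z,u)\|_{L^1}+\sup[\psi]+|\Gamma_{q_*}(z,\beta)|\big). \tag{27}$$

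*Proof.* Let $\Theta(\theta;w,q)$ be the shooting map for (25), and let $A=\nabla\Theta(\theta_*;0,q_*)$. By (17), the map $\theta\mapsto\Theta(\theta;w,q)-A\theta$ has Lipschitz constant at most $1/(2\|A^{-1}\|)$ on a fixed ball about $\theta_*$, provided that $w$ and $q-q_*$ are small. By (15), $\Theta$ is Lipschitz in $(w,q)$. The contraction principle for $\theta\mapsto\theta-A^{-1}\Theta$, followed by (15), proves (a).

Part (b) follows from the implicit function theorem and Theorem 4.

For (c), let $\varepsilon$ be the sum in parentheses in (27), and put $\theta=(x(0),\lambda(0),\beta)$. By (15), $\pi$ is within $C\varepsilon$ of the unforced solution of (14) with the same initial data. Hence $|\Theta(\theta;0,q_*)|\le C\varepsilon$, and so $|\theta-\theta_*|\le C\varepsilon$. Another application of (15) gives (27). □

By Theorem 3, Theorem 5 applies to every extremal for almost every $q_*$. In the next two sections the parameters are fixed at $(p_*,q_*)$ and omitted.

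## 7. Sequential Quadratic Programming

A control may move by a fixed amount on a short time interval, so we do not expand in $u$. Given an iterate $\pi_j$, put $y=x-x_j$ and consider the problem

$$\begin{aligned}\text{minimize}\quad&\nabla\Psi(\bar x_j)\cdot\bar y+\tfrac12\bar y^TP_j\bar y+\int_0^1\Big\{\varphi(x_j,u)+\varphi_x(x_j,u_j)\cdot y\\&\qquad+\big(H_x(z_j,u)-H_x(z_j,u_j)\big)\cdot y+\tfrac12y^TH_{xx}(z_j,u_j)y\Big\}dt\\\text{subject to}\quad&\dot x=f(x_j,u)+f_x(x_j,u_j)y,\quad u\in U,\quad\Phi(\bar x_j)+\nabla\Phi(\bar x_j)\bar y=0.\end{aligned}$$

Here $P_j$ is $P$ evaluated at $\pi_j$. For data that are affine in $u$, this is the usual SQP subproblem. The next iterate is a solution of its normal optimality system:

$$\begin{cases}\dot z=S\big(\nabla H(z_j,u)+\nabla^2H(z_j,u_j)(z-z_j)\big),\\ u\in\arg\min_U\{H(z_j,\cdot)+\nabla H(z_j,\cdot)\cdot(z-z_j)\},\\ \Gamma(z_j,\beta_j)+\nabla\Gamma(z_j,\beta_j)(z-z_j,\beta-\beta_j)=0.\end{cases} \tag{28}$$

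The passage from an estimate such as (27) to a quadratic rate is standard [7]. We must also show that the iterates exist.

**Theorem 6.** *Let $\pi_*$ be a nondegenerate normal extremal. Suppose that the second derivatives of $\Psi$ and $\Phi$, and those of $\varphi^\circ$ and $f^\circ$ in $x$, are locally Lipschitz in the state, uniformly in $t$ and $u$. There are $\delta,C>0$ with the following property. If $z_j$ is Lipschitz and $\|\pi_j-\pi_*\|\le\delta$, then (28) has a solution within distance $\delta$ of $\pi_*$. For every such solution $\pi_{j+1}$, the curve $z_{j+1}$ is Lipschitz and*

$$\|\pi_{j+1}-\pi_*\|\le C\|\pi_j-\pi_*\|^2 .$$

*Proof.* Suppose that $\pi$ satisfies the first two lines of (28) and stays in a bounded set. Taylor's theorem gives

$$|\dot z-S\nabla H(z,u)|\le C|z-z_j|\,\big(|z-z_j|+|u-u_j|\big).$$

Also, $u$ minimizes $H(z,\cdot)+\psi$ with $[\psi]\le C|z-z_j|^2$. The left side of the last line of (28) differs from $\Gamma(z,\beta)$ by at most $C\|\pi-\pi_j\|^2$.

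Put $e_j=\|\pi_j-\pi_*\|$. For a solution of (28) near $\pi_*$, inequality (27) now gives $e_{j+1}\le C(e_{j+1}+e_j)^2$. This implies the stated estimate when both errors are small. The curve $z_{j+1}$ is Lipschitz because its derivative is bounded.

For existence we may assume that $e_j>0$. Apply the proof of Lemma 3, using Theorem 1 for the family (13). It shows that the first two lines of (28) have a unique solution for each $\theta=(x^0,\lambda^0,\beta)$, and that this solution is continuous in $\theta$.

Let $|\theta-\theta_*|\le e_j$, and let $e(t)$ be the distance of this solution from $(z_*,u_*)$ on $[0,t]$. As long as $e(t)\le1$, inequality (15) gives

$$e(t)\le C\big(e_j+(e(t)+e_j)^2\big).$$

The function $e$ is continuous and $e(0)\le e_j$. Hence $e(1)\le Ce_j$ when $e_j$ is small.

By (15) again, this solution is within $O(e_j^2)$ of the unforced solution of (14) with the same initial data. So the left side of the last line of (28) equals

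$$\Theta(\theta)+O(e_j^2)=A(\theta-\theta_*)+o(e_j).$$

By Brouwer's theorem, it vanishes somewhere in the ball $|\theta-\theta_*|\le e_j$. The first part of the proof shows that the resulting solution has error $O(e_j^2)$, which is at most $\delta$. □

## 8. Penalty/Multiplier Approximations

As in [10] and [14], we penalize the differential equation. Given $\varepsilon>0$ and $\hat\lambda\in L^\infty$, consider

$$\begin{aligned}&\text{minimize}\quad J(x,u)+\int_0^1\Big(\hat\lambda\cdot(f-\dot x)+\frac1{2\varepsilon}|f-\dot x|^2\Big)dt\\&\text{subject to}\quad x\in W^{1,2},\quad u(t)\in U\ \text{ a.e.},\quad\Phi(\bar x)=0.\end{aligned} \tag{29}$$

Its optimality system is that of (12), with the state equation replaced by $\dot x=f+\varepsilon(\hat\lambda-\lambda)$.

**Theorem 7.** *Let $\pi_*$ be a nondegenerate normal extremal, and let $\hat\lambda$ range over a bounded subset of $L^\infty$. For all sufficiently small $\varepsilon$, the optimality system of (29) has a solution $\pi_\varepsilon$ with*

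$$\|\pi_\varepsilon-\pi_*\|\le C\varepsilon\|\hat\lambda-\lambda_*\|_{L^1}. \tag{30}$$

*If $(x_*,u_*)$ is a local minimizer of (12), then $(x_\varepsilon,u_\varepsilon)$ is a strict local minimizer of (29).*

*Proof.* Let $\lambda_w$ be the adjoint component of $\pi(w,q_*)$. Consider the map that takes $w$ to the curve with $x$-component $\varepsilon\int_0^t(\hat\lambda-\lambda_w)\,ds$ and all other components zero. By (26), it is a contraction of a small closed ball of $\mathcal W$ when $\varepsilon$ is small. Its fixed point satisfies

$$\|w\|_{L^\infty}\le\varepsilon\|\hat\lambda-\lambda_*\|_{L^1}+C\varepsilon\|w\|_{L^\infty}.$$

Together with (26), this gives (30).

Put $s=\varepsilon(\hat\lambda-\lambda_\varepsilon)$, and for a competitor put $\tilde s=\dot{\tilde x}-f(\tilde x,\tilde u)$. We have

$$-\hat\lambda\cdot\tilde s+\frac{|\tilde s|^2}{2\varepsilon}=-\lambda_\varepsilon\cdot\tilde s+\frac{|\tilde s-s|^2-|s|^2}{2\varepsilon}.$$

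Hence the difference of the costs in (29) is the right side of (21) plus $\|\tilde s-s\|_{L^2}^2/(2\varepsilon)$.

Suppose that strict local minimality fails along a sequence $\varepsilon_j\to0$. Choose competitors whose cost is no greater and whose distance $\delta_j>0$ tends to zero. Then the right side of (23) plus $\|\tilde s_j-s_j\|_{L^2}^2/(2\varepsilon_j\delta_j^2)$ is nonpositive. It follows that $\eta_j$ is bounded and that $\|\tilde s_j-s_j\|_{L^2}=o(\delta_j)$. Thus (22) still holds.

Coercivity holds by Theorem 4, so Step 2 of its proof gives a contradiction. □

In particular, for small fixed $\varepsilon$, the multiplier update $\hat\lambda\leftarrow\lambda_\varepsilon$ converges linearly, with ratio at most $C\varepsilon$.

## Appendix. Lipschitz Perturbations

We show that Theorem 2 does not extend to $\alpha=1$. Let $n=m=2$, let $U$ be the closed unit disk, and let $K$ be the rotation through $\pi/2$. Take

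$$f^\circ=u,\qquad\varphi^\circ=Kx\cdot u,$$

and let $V$ be the affine functions. Consider any perturbation with sufficiently small norm in $W^{1,\infty}([0,1];V^3)$. Up to a function of $t$ alone in the cost, it gives

$$f=u+D(t)u+s(t),\qquad\varphi=(Kx+d(t))\cdot u.$$

For $\lambda_0=1$, the control minimizes $\sigma\cdot u$, where $\sigma=d+Kx+\lambda+D^T\lambda$. We have $\dot\lambda=Ku$ and

$$\dot\sigma=(2K+KD+D^TK)u+\dot d+Ks+\dot D^T\lambda .$$

Take $x(0)=0$, and choose $\lambda(0)$ so that $\sigma(0)=0$. The equation $\dot\sigma=0$ determines $u$ as an affine function of $\lambda$ with small coefficients. This gives a solution of (14) with $w=0$, $\sigma\equiv0$, and $|u|\le1/2$. In particular, $|\dot\lambda|\le1/2$.

Suppose that the solutions of (14) were unique and depended differentiably on the initial point in the uniform norm. Change $\lambda(0)$ by $\delta>0$ times a unit vector. Then $\sigma_\delta/\delta$ converges uniformly, as $\delta\to0$, to a continuous function $g$ with $g(0)\ne0$. On some interval $[0,t_0]$, the controls $u_\delta=-\sigma_\delta/|\sigma_\delta|$ therefore converge uniformly to $-g/|g|$. Since $\lambda_\delta\to\lambda$, we obtain $|\dot\lambda|=1$ on this interval, which is a contradiction.

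Thus the flow theorem fails on a whole neighborhood of zero in the Lipschitz class. We do not know whether the conclusions about local minimizers alone remain generic for some $\alpha\ge1$.
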